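# Fair Online Influence Maximization without Group Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Diversity fairness requires that each demographic group receive as much influence as it could generate alone with its proportional share of the seeds. Existing algorithms for it, including the online framework FOIM of Wang et al. (2025), are told what the groups are. We ask what can be guaranteed when neither the activation probabilities nor the groups are known, so that any subset of the $n$ nodes may be a group.

The answer is an explicit function $\Psi$ of the probabilities with which the group, acting alone, would reach each of its members. Suppose the group's share is a whole number of seeds and it would reach a fraction $b$ of its members. Then $\Psi=(1-1/e)b$ if the members benefit equally, and $\Psi=b(1-e^{-b})$ in the worst case. One online algorithm, which uses no labels and no offline oracle, gives all groups at once an average activation rate of $\Psi-O(\sqrt{n\log T/T})$ over $T$ rounds. For every vector of probabilities, $\Psi$ cannot be improved in the worst case over networks and budgets, even when the network is known. Maximin fairness and concave welfare functions do not attain it.

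## 1 Introduction

Influence maximization (IM) chooses $K$ seed nodes from which information spreads through a network (Kempe et al., 2003). To protect minorities, Tsang et al. (2019) proposed *diversity fairness*: no group should gain by leaving with its proportional share of the seeds. Wang et al. (2025) brought this notion to the online setting, where activation probabilities are learned over repeated campaigns and groups may overlap.

Their learner does not know the probabilities, but it knows the membership of every group. Often this second kind of information is the harder one to obtain. A clinic can record who forwarded a message, yet may be forbidden to record ethnicity or sexual orientation. A later audit may also concern a combination of attributes that nobody anticipated. This raises our question: *how much diversity fairness can a learner provide to groups that it is never told about?*

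Three obstacles arise. First, the learner faces $2^n-1$ overlapping constraints, which generally cannot all hold. Second, each constraint involves the optimum of a separate IM problem with unknown parameters. Third, converging to a single seed set does not work. Among $2K$ isolated nodes, with $K\ge2$, any seed set entirely misses some pair, although each pair is entitled to a seed. Repeated campaigns are therefore needed for fairness as well as for learning.

Our approach gives each node a virtual income. A node spends it to reward a seed whenever that seed is the only one to reach it, and a bandit algorithm favors the seeds that earn most. The contributions are as follows.

- We give an algorithm that guarantees every group the value $\Psi$ of Definition 2, up to $O(\sqrt{n\log T/T})$ (Theorem 1). The worst-case form of the guarantee survives arbitrary changes of the probabilities over time (Theorem 2).
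- We prove that $\Psi$ is optimal for every distribution of benefits within a group (Theorem 3).
- We show that maximizing maximin fairness or concave welfare, under any partition into groups, can leave a group with about $1/2$ of its benchmark where our algorithm secures $1-1/e$ (Theorem 4).
- We show that the number of rounds needed for fixed accuracy is optimal up to a logarithm when probabilities may change (Theorem 5).

## 2 Related Work

**Fair influence maximization** has mostly been studied with known groups. Tsang et al. (2019) approach a $1-1/e$ fraction of feasible group targets when the probabilities are known and the groups are few relative to the budget. Rahmattalabi et al. (2021) study welfare functions. Fish et al. (2019) and Becker et al. (2021) consider the smallest individual activation probability, the latter with lotteries over seed sets. That objective needs no labels, but it ignores what a group could achieve alone. We know of no earlier guarantee for the diversity constraints of all subsets, even offline. Analogous goals in supervised learning appear in Hashimoto et al. (2018) and Kearns et al. (2018).

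**Online influence maximization** usually feeds optimistic estimates to an offline oracle (Wang & Chen, 2017; Liu et al., 2022). FOIM follows this design, and its problem-independent bound for diversity fairness contains a term linear in $T$ (Wang et al., 2025, Appendix A.6.2). Our algorithm estimates no edge probabilities.

**Fair provision of public goods** offers the closest guarantees for all coalitions. Personalized prices go back to the Lindahl equilibrium (Foley, 1970), and randomized cores are studied by Cheng et al. (2019) and Song & Nguyen (2026). For submodular utilities, Munagala et al. (2022) obtain a 2-approximate fractional core from Nash welfare. A coalition blocks in the core only if *every* member gains. A diversity constraint fails as soon as the members gain *in total*, and we show that no constant factor is then possible. The nearest guarantee on totals is the average fair share of Aziz et al. (2019), which concerns linear utilities and voters who all approve a common outcome.

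Several of our tools are borrowed. Virtual incomes come from Phragmén's rule and its repeated version (Lackner & Maly, 2023). Paying marginal contributions is standard in utility games (Vetta, 2002). The seed update is log-barrier mirror descent (Foster et al., 2016; Wei & Luo, 2018). Theorem 3 uses independently overlapping sets in the manner of Feige (1998), and Theorem 4 is in the spirit of Peters & Skowron (2020).

## 3 Background

**Influence maximization.** Let $G=(V;E;\mu)$ be a directed graph with $n=|V|$ nodes, and let $K\le n$. In the independent cascade model, each edge $e$ is *live* independently with probability $\mu_e$. Let $R(v)$ be the set of nodes that have a live path to $v$, including $v$ itself. A seed set $S$ activates $v$ if $S\cap R(v)\ne\emptyset$.

**Online IM.** In each round $t=1,\dots,T$, the learner seeds at most $K$ nodes and fresh live edges are drawn, giving sets $R_t(v)$. The learner observes the edges leaving activated nodes, so it knows which nodes each seed reaches. For a nonempty group $C\subseteq V$, define

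$$p_v=\frac1T\sum_{t=1}^T\Pr[v\text{ is activated in round }t],\qquad u^C=\frac1{|C|}\sum_{v\in C}p_v .$$

We use the same notation for a *lottery*, meaning a distribution over seed sets of size at most $K$. When $\mu$ is fixed, every online policy induces a lottery with the same $p_v$, by choosing a round uniformly at random.

**Diversity fairness.** A group $C$ is entitled to $k$ seeds. The standard entitlement is $k=\lceil K|C|/n\rceil$, but we allow any $k\ge1$. The group's benchmark $I_{G[C]}(k)$ is the largest expected spread of at most $k$ seeds in the induced graph $G[C]$.

**Definition 1** (Profile and share). Let $B$ attain $I_{G[C]}(k)$. The *profile* of $C$ is $q=(q_v)_{v\in C}$, where $q_v$ is the probability that $B$ activates $v$ in $G[C]$. Its mean is $b=I_{G[C]}(k)/|C|$. The *share* of $C$ is $\lambda=K|C|/(nk)$.

Diversity fairness requires $u^C\ge b$. Under the standard entitlement, $1-1/k<\lambda\le1$, and $\lambda=1$ when no rounding occurs. A planner who knows the groups and $\mu$ can satisfy all the constraints whenever the entitlements sum to at most $K$, by seeding the union of the sets $B$.

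**Remark.** We do not use the monotonicity of the diversity reward stated in Lemma 2 of Wang et al. (2025), which fails in general. Take a single group $V=\{a,a',c\}$, $K=1$, and edges $(a,c)$ and $(a',c)$ of probabilities $0.5$ and $0.4$. The set $\{a\}$ is fair. It becomes unfair, and its reward drops to zero, when $0.4$ is raised to $0.6$.

## 4 The Label-Free Seeding (LFS) Framework

### 4.1 Fairness Guarantee

Define

$$\sigma(z)=\begin{cases}1-z/e,&0\le z\le1,\\ 1-e^{-1/z},&z\ge1.\end{cases}$$

This function is continuously differentiable and strictly decreasing. It is convex, since $\sigma''(z)=e^{-1/z}(2z-1)/z^4$ for $z>1$. For $z>0$,

$$\frac1{1+z}\le\sigma(z)\le1-e^{-1/z}\le\frac1z,\qquad z|\sigma'(z)|\le\frac1e. \tag{1}$$

These bounds follow from $e^y\ge1+y$, from $ye^{-y}\le1/e$, and from $(1-z/e)(1+z)\ge1$ on $[0,1]$.

**Definition 2** (Label-free value). For $q\in[0,1]^m$ and $\lambda>0$,

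$$\Psi_\lambda(q)=\min\Big\{\frac1m\sum_{i=1}^m q_i\,\sigma(z_i)\;:\;z_i\ge0,\ \ \frac1m\sum_{i=1}^m z_i\le\frac1\lambda\Big\}.$$

In the analysis, $z_i$ is what the group's own seed set would cost member $i$, in units of that member's income. The member then receives at least a fraction $\sigma(z_i)$ of what that set would give it.

**Lemma 1.** *Let $q$ have mean $b>0$, and let $H=(\frac1m\sum_i\sqrt{q_i})^2$. Then*

$$b\,\sigma\Big(\frac1{\lambda b}\Big)\le\Psi_\lambda(q)\le b\,\sigma\Big(\frac1\lambda\Big),\qquad \frac{\lambda}{1+\lambda}H\le\Psi_\lambda(q)\le\lambda H .$$

*In the first pair, the lower bound is attained by every 0/1 profile and the upper bound by every constant profile.*

*Proof.* **P1 – Bounds in terms of $b$.** For feasible $z$, Jensen's inequality with weights $q_i/(mb)$ gives

$$\frac1m\sum_iq_i\sigma(z_i)\ge b\,\sigma\Big(\frac{\sum_iq_iz_i}{mb}\Big)\ge b\,\sigma\Big(\frac{\max_iq_i}{\lambda b}\Big).$$

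This proves the lower bound. The choice $z_i=q_i/(\lambda b)$ attains it for 0/1 profiles. The choice $z_i=1/\lambda$ proves the upper bound, which the display matches for constant profiles.

**P2 – Bounds in terms of $H$.** For a minimizing $z$, Cauchy–Schwarz and (1) give

$$H\le\Big(\frac1m\sum_i\frac{q_i}{1+z_i}\Big)\Big(\frac1m\sum_i(1+z_i)\Big)\le\Psi_\lambda(q)\Big(1+\frac1\lambda\Big).$$

For the upper bound, take $z_i=\sqrt{q_i}/(\lambda\sqrt H)$ and use $\sigma(z_i)\le1/z_i$ whenever $q_i>0$. $\square$

For $\lambda=1$ the values are as follows.

| Profile | $\Psi_1(q)$ |
|---|---|
| Constant, equal to $b$ | $(1-1/e)\,b$ |
| 0/1 with mean $b$ (the worst case) | $b\,(1-e^{-b})$ |
| Arbitrary | between $H/2$ and $H$ |

So, up to a factor of two, losing the labels replaces the arithmetic mean of the profile by its power mean of order $1/2$.

### 4.2 LFS Algorithm

Set $\eta=\sqrt{n\ln(e(T+1))/T}$. We assume $\eta\le1/2$, since our bounds are otherwise vacuous. The algorithm maintains a distribution $x_t$ over seeds and a balance $\omega_t(v)$ for each node.

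---

**Algorithm 1:** Label-Free Seeding (LFS)

**Initialize** $x_1(s)=1/n$ and $\omega_1(v)=1$ for all $s,v\in V$.

**For** $t=1,\dots,T$:

1. Draw $K$ nodes independently from $x_t$ and seed them.
2. Set $U_t(v)=1$ if exactly one of the $K$ draws, counted with multiplicity, lies in $R_t(v)$. Otherwise set $U_t(v)=0$.
3. Each $v$ has price $w_t(v)=\omega_t(v)/(1+\eta\,\omega_t(v))$. If $U_t(v)=1$, it pays this price to the draw that reached it. Let $P_t(s)$ be the total paid to $s$.
4. Update $\omega_{t+1}(v)=\omega_t(v)+\eta\,\big(1-U_t(v)\,\omega_t(v)\big)$.
5. With $\zeta_t\ge0$ chosen so that $x_{t+1}$ sums to one, update
$$\frac1{x_{t+1}(s)}=\frac{1-\eta P_t(s)/n}{x_t(s)}+\zeta_t. \tag{2}$$

---

Step 5 is well defined. Since $w_t(v)<1/\eta$, we have $\eta P_t(s)/n<1$. The sum $\sum_s x_{t+1}(s)$ decreases continuously in $\zeta_t$. It is at least $1$ at $\zeta_t=0$ and less than $1$ at $\zeta_t=n$. Hence there is a unique solution, and it lies in $[0,n]$.

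A round costs at most $K$ graph searches and one scalar root search. The algorithm never refers to groups, entitlements or $\sigma$.

## 5 Theoretical Analysis

### 5.1 Analysis of the Updates

The first two lemmas hold for every realization.

**Lemma 2.** *For every node $v$,*

$$\sum_{t=1}^TU_t(v)\,\omega_t(v)\le T,\qquad \sum_{t=1}^T\Big(\frac1{w_t(v)}-U_t(v)\Big)\le3\eta T .$$

*Proof.* We omit $v$. By induction, $1\le\omega_t\le1+\eta(t-1)$.

**P1 – Spending.** Summing step 4 gives $\eta\sum_t(1-U_t\omega_t)=\omega_{T+1}-1\ge0$.

**P2 – Prices.** We have $\omega_{t+1}/\omega_t=1+\xi_t$, where $\xi_t=\eta(1/\omega_t-U_t)\in[-\eta,\eta]$. Since $\ln(1+\xi)\ge\xi-\xi^2$ for $|\xi|\le1/2$,

$$\sum_t\Big(\frac1{\omega_t}-U_t\Big)\le\frac{\ln(1+T)}\eta+\eta T\le2\eta T .$$

The claim follows from $1/w_t=1/\omega_t+\eta$. $\square$

**Lemma 3.** *For every node $s$,*

$$\sum_{t=1}^T\frac{P_t(s)}{x_t(s)}\le(1+\eta)\,nT .$$

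*Proof.* Put $a_t(s)=\eta P_t(s)/n$. Summing (2) over $t$ gives

$$\sum_t\frac{a_t(s)}{x_t(s)}\le n+\sum_t\zeta_t. \tag{3}$$

To bound $\zeta_t$, multiply (2) by $x_{t+1}(s)$ and sum over $s$. Using $1-y\le-\ln y$ and $-\ln(1-a)\le a/(1-a)$, we get

$$\zeta_t=\sum_s\Big(1-(1-a_t(s))\frac{x_{t+1}(s)}{x_t(s)}\Big)\le\sum_s\ln\frac{x_t(s)}{x_{t+1}(s)}+\sum_s\frac{a_t(s)}{1-a_t(s)} .$$

Let $a_t=\sum_sa_t(s)=\frac1n\sum_v\eta\,w_t(v)U_t(v)$, which is less than $1$. The function $y/(1-y)$ is convex on $[0,1)$, and $w_t/(1-\eta w_t)=\omega_t$. Therefore

$$\sum_s\frac{a_t(s)}{1-a_t(s)}\le\frac{a_t}{1-a_t}\le\frac\eta n\sum_vU_t(v)\,\omega_t(v).$$

Also $1/x_{T+1}(s)\le n(T+1)$, because $\zeta_t\le n$. Summing over $t$ and applying Lemma 2 gives

$$\sum_t\zeta_t\le n\ln(T+1)+\eta T.$$

The right side of (3) is thus at most $\eta^2T+\eta T$. Multiplying by $n/\eta$ completes the proof. $\square$

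The next inequality is the source of the function $\sigma$.

**Lemma 4.** *If $N\sim\mathrm{Binomial}(K,y)$ and $c\ge0$, then, with the convention $0^0=1$,*

$$\Pr[N\ge2]+c\,(1-y)^{K-1}\ge1-e^{-c}.$$

*Proof.* One minus the left side equals

$$(1-y)^{K-1}\big(1+(K-1)y-c\big)\le(1-y)^{K-1}e^{(K-1)y-c}\le e^{-c}.\qquad\square$$

### 5.2 LFS Fairness Analysis

**Theorem 1** (Guarantee for all groups). *Under LFS, every group $C\subseteq V$, with any entitlement $k$ and corresponding profile $q$ and share $\lambda$, satisfies*

$$u^C\ \ge\ \Psi_\lambda(q)-4\sqrt{\frac{n\ln(e(T+1))}{T}} .$$

*Proof.* Let $B$ be the set in Definition 1. We prove the bound with $q_v$ replaced by the probability that $B$ activates $v$ in all of $G$. This suffices, because the replacement can only increase $q$, and $\Psi_\lambda$ is nondecreasing in $q$. Define

$$Q_t(v)=\mathbf 1[B\cap R_t(v)\ne\emptyset],\qquad y_t(v)=\sum_{s\in R_t(v)}x_t(s),$$

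$$g_v=\frac1T\sum_{t=1}^T\mathbb E\big[Q_t(v)\,w_t(v)\,(1-y_t(v))^{K-1}\big].$$

Let $\mathbb E_t$ and $\Pr_t$ condition on the past and on the live edges of round $t$, but not on that round's draws. Under this conditioning, the number $N_t(v)$ of draws in $R_t(v)$ is $\mathrm{Binomial}(K,y_t(v))$.

**P1 – The total cost of $B$ is small.** A node $v$ pays $s\in R_t(v)$ exactly when one draw equals $s$ and the others miss $R_t(v)$. Hence

$$\mathbb E_t\Big[\frac{P_t(s)}{x_t(s)}\Big]=K\sum_v\mathbf 1[s\in R_t(v)]\;w_t(v)\,(1-y_t(v))^{K-1}.$$

Sum over $s\in B$ and over $t$, and use $Q_t(v)\le\sum_{s\in B}\mathbf 1[s\in R_t(v)]$. Lemma 3 gives

$$\sum_{v\in V}g_v\le(1+\eta)\frac{nk}K=(1+\eta)\frac{|C|}\lambda. \tag{4}$$

**P2 – A node for which $B$ is cheap is well served.** Fix $v$ with $q_v>0$, and omit it from the random variables. Let $z\mapsto A-\Lambda z$ be any tangent line of $\sigma$, so that $\Lambda>0$. By (1) and convexity, $1-e^{-c}\ge\sigma(1/c)\ge A-\Lambda/c$ for every $c>0$. Lemma 4 now yields

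$$\Pr\nolimits_t[N_t\ge2]+c\,Q_t(1-y_t)^{K-1}\ \ge\ Q_t\Big(A-\frac\Lambda c\Big), \tag{5}$$

the case $Q_t=0$ being trivial.

Take $c=\Lambda q_vw_t$. The price $w_t$ is determined by the past, while $Q_t$ is independent of the past and has mean $q_v$. So the right side of (5) has expectation $q_vA-\mathbb E[1/w_t]$. Moreover, $\Pr[N_t\ge2]=\Pr[N_t\ge1]-\mathbb E[U_t]$. Averaging over $t$ and applying Lemma 2,

$$p_v+\Lambda q_vg_v\ \ge\ q_vA-\frac1T\,\mathbb E\sum_t\Big(\frac1{w_t}-U_t\Big)\ \ge\ q_vA-3\eta .$$

Choose the tangent at the deterministic point $g_v$. This gives $p_v\ge q_v\sigma(g_v)-3\eta$, which also holds when $q_v=0$.

**P3 – Averaging over the group.** Put $z_v=g_v/(1+\eta)$. By (4), the vector $(z_v)_{v\in C}$ is feasible in Definition 2. By convexity and (1),

$$\sigma(g_v)\ge\sigma(z_v)+\eta z_v\sigma'(z_v)\ge\sigma(z_v)-\eta/e.$$

Hence $u^C\ge\frac1{|C|}\sum_{v\in C}q_v\sigma(z_v)-4\eta\ge\Psi_\lambda(q)-4\eta$. $\square$

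The proof did not use $B\subseteq C$, or independence between edges within a round. The guarantee therefore also covers groups that may choose seeds anywhere and use the whole network, under any fixed distribution of live edges.

**Theorem 2** (Changing probabilities). *Let the activation probabilities follow an arbitrary sequence $\mu_1,\dots,\mu_T$ fixed in advance. Let $C$ have entitlement $k$ and share $\lambda$. Let $b$ be the largest time-averaged expected fraction of $C$ activated in $G[C]$ by a fixed set of at most $k$ seeds. Then LFS satisfies*

$$u^C\ge b\,\sigma\Big(\frac1{\lambda b}\Big)-4\eta .$$

*Proof.* Let $B$ attain $b$. Inequalities (4) and (5) did not use stationarity. In (5), take $c=\Lambda w_t$, so that the right side is at least $AQ_t-1/w_t$. Use the tangent at $z=1/(\lambda b)$ for all $v\in C$, and note that $A>0$. Averaging over $t$ and $v$, with Lemma 2 and (4), gives

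$$u^C\ge Ab-\frac{(1+\eta)\Lambda}\lambda-3\eta=b\,\sigma(z)-\eta\,b\,z|\sigma'(z)|-3\eta .$$

Now apply (1). $\square$

### 5.3 Optimality

The following lower bound holds even for a planner who knows the probabilities and a family containing the relevant group.

**Theorem 3** (Optimality for every profile). *Fix $q\in[0,1]^m$, a rational $\lambda>0$, and $\varepsilon\in(0,1)$. There is an integer $r$ with the following property. For every $k\ge1$ and $K=kr$, there is an acyclic network and a family of groups, each with entitlement $k$ and share $\lambda$, such that:*

1. *Each group has a profile $q'$ that consists of equally many copies of $q_1,\dots,q_m$, apart from at most an $\varepsilon$ fraction of its entries. Moreover, $\Psi_\lambda(q')\ge\Psi_\lambda(q)-\varepsilon$.*
2. *Every lottery leaves some group in the family with $u^C\le\Psi_\lambda(q)+\varepsilon$.*

The proof is in Appendix A.1. For $\lambda=1$ the entitlement is the standard one. Each hard group then contains a fraction $1/r$ of the population, however large $k$ is. Since $b(1-e^{-b})\le b^2$, no constant fraction of every benchmark can be guaranteed without labels.

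Theorems 1 and 3 also determine the value of extra seeds. Since $\sigma(z)\ge1-z/e$, Lemma 1 gives $b-\Psi_\lambda(q)\le1/(e\lambda)$. Equality holds for the all-ones profile when $\lambda\ge1$. For $\varepsilon\le1/e$, bringing every group of share 1 within $\varepsilon$ of its original benchmark thus requires multiplying the budget by $1/(e\varepsilon)$, and this factor suffices as $T\to\infty$.

A natural alternative to LFS is to treat each node as its own group and optimize one of the other rewards of FOIM. These are maximin fairness, $\min_c u^c$, and welfare, $\sum_c|c|\,\Phi(u^c)$. For $\alpha\le1$, the functions $\Phi(u)=u^\alpha/\alpha$ and $\Phi(u)=\ln u$ used there are concave and strictly increasing. No choice of such a $\Phi$, or of the partition, attains $\Psi$.

**Theorem 4** (Maximin and welfare fall short). *For every $K\ge3$ there is a network and a group $C$ with share 1 and all-ones profile, with the following property. For every partition of $V$, every lottery that maximizes maximin fairness, or welfare with a concave strictly increasing $\Phi$, has*

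$$u^C=\frac K{2K-2}.$$

This value is below $1-1/e$ for $K\ge5$, and it tends to $1/2$.

*Proof.* Let $\pi=K/(2K-2)\in(1/2,1)$. Let $C$ consist of two nodes joined in both directions by edges of probability 1. Add $2K-2$ outside nodes, each with one edge into $C$ of probability $1-(1-\pi)^{1/K}$. Then $n=2K$, and $C$ has entitlement 1, share 1 and profile $(1,1)$.

A set of $K$ outside nodes has spread $K+2\pi=\pi n$. Smaller sets of outside nodes have smaller spread. A set meeting $C$ has spread at most $K+1<\pi n$.

A lottery with expected spread $I$ has maximin value at most $I/n$. By Jensen's inequality, its welfare is at most $n\Phi(I/n)$. The uniform lottery over sets of $K$ outside nodes activates every node with probability $\pi$, so it achieves the values $\pi$ and $n\Phi(\pi)$. Every optimal lottery therefore has $I=\pi n$. It is then supported on sets of $K$ outside nodes, and $u^C=\pi$. $\square$

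Finally, we bound how quickly any guarantee can be learned.

**Theorem 5** (Number of rounds). *Consider the group $V$, which has entitlement $K$ and share 1. For every policy, there is a fixed $\mu$ with $b=1$ and $u^V\le2KT/n$. If $K$ divides $T$, there is also a sequence $\mu_1,\dots,\mu_T$ with $b=1$ and $u^V\le2T/n$.*

The proof is in Appendix A.2. LFS reaches any fixed accuracy in $O(n\log n)$ rounds. This is optimal up to the logarithm for changing probabilities, and up to a factor $O(K\log n)$ for fixed ones.

## 6 Conclusion and Future Work

We determined the best diversity guarantee available without group labels, for every profile and share, and gave one online algorithm that attains all of these guarantees together. The guarantees concern expected activation rates averaged over rounds. This work is theoretical and reports no experiments.

Three questions remain open. First, Theorem 3 takes $K/k$ large, so groups entitled to a large part of the budget may admit better guarantees. Second, we have not shown that the $T^{-1/2}$ rate is optimal, or closed the factor $K$ for fixed probabilities. Third, LFS protects total spread only through the group $V$. Running it on $K'$ seeds and giving the rest to a standard online IM algorithm multiplies every share by $K'/K$, but we do not know the optimal trade-off.

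## A Appendix

### A.1 Proof of Theorem 3

By continuity of $\sigma$, there are positive rationals $z_1,\dots,z_m$ with mean $\bar z<1/\lambda$ and

$$\frac1m\sum_iq_i\sigma(z_i)\le\Psi_\lambda(q)+\frac\varepsilon4 .$$

Put $f_i=\min(z_i,1)$ and $\rho_i=f_i/(rz_i)\le1/r$. As $r\to\infty$,

$$1-f_i(1-\rho_i)^r\ \longrightarrow\ 1-f_ie^{-f_i/z_i}=\sigma(z_i).$$

Fix an integer $r\ge2$ such that $r/\lambda$ is an integer, $r\bar z+2\le r/\lambda$, and

$$\frac1m\sum_iq_i\big(1-f_i(1-\rho_i)^r\big)\le\Psi_\lambda(q)+\frac\varepsilon2. \tag{6}$$

Next fix an integer $d\ge4r/\varepsilon$. Finally, let $M$ be a sufficiently large integer for which all the leaf counts below are integers.

**The network.** A *block* has $d$ hubs $h_1,\dots,h_d$. For each $i\in[m]$ it also has the following gates, each with its own leaves.

- For every $\tau\subseteq[d]$, there is a gate $(i,\tau)$. It has an edge from each $h_j$ with $j\in\tau$, and it has $rz_iM\rho_i^{|\tau|}(1-\rho_i)^{d-|\tau|}$ leaves.
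- There is one further gate, with an edge from every hub and with $(1-f_i)M$ leaves.

Edges from hubs to gates have probability 1. Edges from these gates to their leaves, which we call leaves of class $i$, have probability $q_i$. The network consists of $k$ disjoint blocks, together with isolated nodes added below.

**The groups.** A group is formed by choosing one hub in each block and taking these hubs with all their descendants, including those behind edges of probability 0. Each hub has $rz_iM\rho_i+(1-f_i)M=M$ descendant leaves of class $i$. All groups have the same size $|C|\ge kmM$. The fraction $\delta$ of their members that are not leaves tends to 0 as $M\to\infty$. We take $M$ large enough that $\delta+r/(mM)\le\varepsilon/4$.

For large $M$, a block has at most $(r\bar z+2)mM\le rmM/\lambda$ nodes. We can therefore add isolated nodes until $n=r|C|/\lambda$. With entitlement $k$, the share of each group is then exactly $\lambda$.

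**P1 – The profile.** The graph $G[C]$ consists of $k$ isomorphic out-trees. Let $I_0\ge1$ be the spread of a root. Any $j\ge1$ seeds within one tree have spread at most $I_0+j-1\le jI_0$, because the root activates all gates surely and a seeded leaf adds at most one node. So the $k$ roots form an optimal set. Their profile $q'$ equals $q_i$ on the leaves of class $i$.

Take a minimizer for $\Psi_\lambda(q')$, and let $\hat z_i$ be its average over the leaves of class $i$. Then $(1-\delta)\hat z$ is feasible for $\Psi_\lambda(q)$. Using convexity twice, together with $\sigma(0)=1$,

$$\Psi_\lambda(q)\le\frac1m\sum_iq_i\,\sigma\big((1-\delta)\hat z_i\big)\le\frac{1-\delta}m\sum_iq_i\,\sigma(\hat z_i)+\delta\le\Psi_\lambda(q')+\delta .$$

**P2 – The upper bound.** Fix a set of at most $K=kr$ seeds. We bound the mean of $u^C$ over a uniformly random group of the family.

Discard seeds that are isolated nodes or gates $(i,\emptyset)$, since they reach no member of any group. Replace every other seeded gate by a hub that points to it. These changes decrease no $u^C$. Seeded leaves account for at most a fraction $K/(kmM)=r/(mM)$ of a group's leaves, so we count them separately.

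Suppose that $K_\ell$ hubs are now seeded in block $\ell$. The group's hub $h_j$ in this block is one of them with probability $K_\ell/d$. If it is not, consider the gates $(i,\tau)$ for which $\tau$ contains $j$ and no seeded hub. These gates are inactive, and together they hold

$$rz_iM\rho_i(1-\rho_i)^{K_\ell}=f_iM(1-\rho_i)^{K_\ell}$$

of the group's $M$ leaves of class $i$ in the block. Hence the expected fraction of the group's leaves in block $\ell$ that are activated through hubs is at most $F(K_\ell)$, where

$$F(y)=\frac1m\sum_iq_i\big(1-f_i(1-\rho_i)^y\big)+\frac yd .$$

The function $F$ is concave and increasing, and $\frac1k\sum_\ell K_\ell\le r$. Together with (6), this gives

$$\mathbb E_C\,[u^C]\le F(r)+\frac r{mM}+\delta\le\Psi_\lambda(q)+\varepsilon .$$

The bound holds for every seed set, and so for every lottery. Some group is at or below the mean. $\square$

### A.2 Proof of Theorem 5

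Let $G$ be the complete directed graph. Divide the rounds into $J$ phases of equal length, with $J=1$ for the first claim and $J=K$ for the second. In each phase, choose a hub independently and uniformly at random. During that phase the hub's outgoing edges have probability 1, and all other edges have probability 0. The set of hubs has size at most $K$ and activates every node in every round, so $b=1$.

Within a phase, the policy observes only dead edges until it seeds the hub. Condition on its internal randomness and on the earlier phases. Its choices up to that moment then follow a fixed list of at most $KT/J$ nodes, so it finds the hub with probability at most $KT/(Jn)$.

A round in which the hub is not seeded activates at most $K$ nodes. The mean of $u^V$ over the choice of hubs is therefore at most

$$\frac{KT}{Jn}+\frac Kn\le\frac{2KT}{Jn}.$$

Some choice of hubs is at or below this mean. $\square$
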